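# The Cost of Hidden Structure in Nonconvex Nondifferentiable Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f(x)=\phi(g(x))$, where $g$ is $L$-Lipschitz with a $\beta$-Lipschitz Jacobian, and $\phi$ is a 1-Lipschitz semialgebraic function, not necessarily convex. It is shown that a deterministic algorithm which sees only values and generalized gradients of $f$ can find a $(\delta,\varepsilon)$-stationary point, in the sense of Goldstein, with $(1+\beta\Delta/\varepsilon^2)S^{O(\log S)}$ evaluations in any dimension. Here $\Delta$ bounds the initial optimality gap, $\beta\delta\le\varepsilon\le L$, and $S$ is a bound on the description size of $\phi$ plus $\log_2(L/\beta\delta)$. In the worst case this is optimal up to the constant in the exponent, even for randomized algorithms that know $\phi$. An algorithm that knows $\phi$ and can evaluate $g$ and its Jacobian needs only $O(\beta\Delta/\varepsilon^2+\log S)$ evaluations. Hiding the composite structure therefore costs a quasi-polynomial factor. Only evaluations are counted, not arithmetic operations.

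## 1. Introduction

The algorithms studied by Polak and Mayne [P1] are of two kinds. Those of the first kind treat the cost function as a black box and collect a bundle of generalized gradients near the current iterate. Those of the second kind are given a representation $f=\phi\circ g$, with $g$ smooth and $\phi$ merely Lipschitz, and obtain their directions from the perturbation functions $\phi(g(x)+v)$. It is proved in [P1] that one convergence theorem covers both kinds. That theorem does not say how much efficiency is lost when the representation is withheld.

The known bounds suggest that the loss is severe. With the representation in hand, $O(\varepsilon^{-2})$ evaluations suffice, as for smooth functions; see [C2, D5]. Without it, the standard goal is a $(\delta,\varepsilon)$-stationary point [G3], at which a convex combination of generalized gradients taken within distance $\delta$ has norm at most $\varepsilon$. For general Lipschitz functions, randomized methods find one with about $\delta^{-1}\varepsilon^{-3}$ evaluations [Z1, D1]. Deterministic methods admit no dimension-free bound [J1], and in fact need exponentially many evaluations in the dimension [K3, D3].

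Better black-box results are known under further hypotheses. The deterministic method of [K2] has a cost that depends on a modulus of nonconvexity and is polynomial in $1/\delta$. The method of [D2] converges nearly linearly near a minimizer with the regularity of a generic semialgebraic problem. The bundle methods of [Z2, L1] attain smooth rates for convex or weakly convex piecewise smooth functions, with a factor that grows with the number of pieces.

This paper determines the loss, up to a constant in the exponent, when $\phi$ is an arbitrary Lipschitz semialgebraic function and $g$ is an arbitrary Lipschitz map with a Lipschitz Jacobian. The class includes max–min functions, norms, eigenvalues of Hermitian matrices and ReLU networks, all applied to the output of $g$. No convexity, regularity, growth or genericity condition is imposed.

Theorem 2.1 gives a deterministic black-box algorithm whose cost is the smooth bound $1+\beta\Delta/\varepsilon^2$ times $S^{O(\log S)}$. If $\delta$ is any fixed power of $\varepsilon$ and the other data are fixed, this is $\varepsilon^{-2-o(1)}$. Theorem 4.1 gives instances, with $S$ arbitrarily large, on which every algorithm with a local oracle pays the smooth bound times $S^{\Omega(\log S)}$. Thus the loss is neither polynomial nor exponential. Theorem 2.2 shows that the superpolynomial factor comes from the curvature of $g$: when $g$ is affine, the cost is polynomial in the size of $\phi$ and in the logarithms of the other data. These are results about information. The algorithms manipulate exponentially large sets of models and are not proposed for practical use.

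Several ingredients are borrowed. Discarding half of the candidate models after each wrong prediction is the halving method [L2], which was applied to succinctly described discrete search problems in [K1]. Direction finding by cutting planes appears in [D1], and a cutting plane method with a growing working subspace in [G1]. The lower bound uses the hidden cone of [K4] and a chain in the spirit of [C1]. The new ingredients are a recursion that extends a descent step of length $\rho$ to one of length about $\sqrt\rho$, a deterministic line search for composite functions, and a construction showing that the cost of the recursion is unavoidable.

## 2. Unconstrained Optimization

We consider the problem
$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\phi(g(x)),\tag{2.1}$$
given a point $x_0$ and a number $\Delta\ge f(x_0)-\inf f$. We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the closed ball, $\underline p$ for $\{1,\dots,p\}$, and $\partial f$ for the generalized gradient [C3]. Let
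$$\partial_\delta f(x)\triangleq\operatorname{co}\bigcup_{y\in B(x,\delta)}\partial f(y).$$
A point $x$ is *$(\delta,\varepsilon)$-stationary* if $\partial_\delta f(x)$ contains a vector of norm at most $\varepsilon$.

**Definition 2.1:** A function $\phi:\mathbb R^m\to\mathbb R$ has *size at most $s$* if its graph is a coordinate projection of the real solution set of at most $s$ equations, of degree at most two, in at most $s$ variables. The coefficients are arbitrary real numbers. The class $\mathcal F(s,L,\beta)$ consists of all functions (2.1), in all dimensions $n$, for which $\phi$ is 1-Lipschitz and of size at most $s$, and
$$\|Dg(x)\|\le L,\qquad \|Dg(x)-Dg(y)\|\le\beta|x-y|.\qquad\square$$

Every semialgebraic function has a finite size. The relation $t=\max\{a,b\}$ is expressed by $t-a=u^2$, $t-b=v^2$, $uv=0$. Hence a function computed by $N$ arithmetic operations, square roots and maxima has size $O(N+m)$. Each eigenvalue of a Hermitian matrix has size polynomial in the order of the matrix. By appending zero components to $g$ and doubling $s$, we may suppose that $m$ is known.

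Throughout, $0<\varepsilon\le L$. When $\beta>0$ we also suppose that $\beta\delta\le\varepsilon$, and we put
$$S\triangleq s+\log_2(L/\beta\delta).\tag{2.2}$$
All implied constants are absolute. We shall often use the estimate
$$|f(x+u)-\phi(g(x)+Dg(x)u)|\le\tfrac12\beta|u|^2.\tag{2.3}$$

We first record what can be done when the structure is visible. The argument is a variant of those in [C2, D5].

**Proposition 2.1:** If $\beta>0$ and $\phi$ is known, then a $(\delta,\varepsilon)$-stationary point can be found with $O(\beta\Delta/\varepsilon^2+\log S)$ evaluations of $g$ and $Dg$.

**Proof:** Let $r_1=\varepsilon/16\beta$. At the current point $x$, minimize the model in (2.3) over $B(x,r_1)$. Move to the minimizer if the predicted decrease is at least $\beta r_1^2$. Each move lowers $f$ by at least $\beta r_1^2/2$. Hence after $O(1+\beta\Delta/\varepsilon^2)$ evaluations we reach a point $x_1$ that minimizes $\Psi_0\triangleq f$ on $X\triangleq B(x_1,r_1)$ to within $2\beta r_1^2$.

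Suppose that $x_k$ minimizes $\Psi_{k-1}$ on $X$ to within $2\beta r_k^2$. Put
$$\Psi_k(y)=\Psi_{k-1}(y)+2^{-k}\varepsilon|y-x_k|,\qquad r_{k+1}=2^{k+1}\beta r_k^2/\varepsilon .$$
Any minimizer $y_k$ of $\Psi_k$ on $X$ lies in $B(x_k,r_{k+1})$. Let $x_{k+1}$ minimize $\Psi_k$ over $X\cap B(x_k,r_{k+1})$, with $f$ replaced by its model at $x_k$. By (2.3), the induction continues.

The numbers $2^{k+2}\beta r_k/\varepsilon$ start at $1/2$ and are squared at each step. Hence $|y_k-x_1|\le r_1/3$, and $r_{k+1}\le\delta$ for some $k=O(\log S)$. Since $y_k$ is interior to $X$, the set $\partial f(y_k)$ contains a vector of norm at most $\varepsilon$. ∎

From now on the algorithm knows only the constants. A call to the *oracle* at $x$ returns $f(x)$ and an arbitrary vector in $Dg(x)^T\partial\phi(g(x))$. This set contains $\partial f(x)$ by the chain rule, so that any oracle returning generalized gradients is allowed.

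**Definition 2.2:** Let $Y\subset\mathbb R^n$ be a subspace, with orthogonal projection $\Pi$. A *certificate* is a pair $(y,\xi)$, where $\xi$ is a convex combination of oracle vectors obtained in $B(y,\delta)$ and $|\Pi\xi|\le\varepsilon/2$.

An *$(r,\kappa)$-descent map* on $Y$ is a procedure which, given $x$, makes all its calls in $(x+Y)\cap B(x,r)$. It returns either a certificate formed from these calls, or a point $y$ of that set with $f(y)\le f(x)-\kappa r$. $\square$

The following model turns a descent map with a short step into one with a long step.

**Algorithm Model 2.1.**

*Parameters:* A $(\rho,\kappa)$-descent map $\mathcal A$ on $Y$; a radius $r\ge2\rho$; a finite set $\mathcal M$ of continuous functions on $Y\cap B(0,r)$ that vanish at $0$.

*Data:* $x\in\mathbb R^n$. Write $F(u)=f(x+u)-f(x)$.

*Step 1:* Let $\mu$ be the pointwise (lower) median of the remaining members of $\mathcal M$. Compute a minimizer $u$ of $\mu(u)+\kappa|u|/4$. If $F(u)\le-\kappa r/16$, return $x+u$.

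*Step 2:* If $|u|\ge r/2$, set $u'=u$. Otherwise apply $\mathcal A$ at $x+u$. If it returns a certificate, return that certificate. If not, let $x+u'$ be the point that it returns.

*Step 3:* Delete every member of $\mathcal M$ that differs from $F$ by more than $\kappa\rho/8$ at $u$ or at $u'$. Go to Step 1. $\square$

**Proposition 2.2:** Suppose that, for each $x$, some member of $\mathcal M$ is uniformly within $\kappa\rho/8$ of $F$. Then Algorithm Model 2.1 is an $(r,\kappa/16)$-descent map, and it makes at most $1+\log_2|\mathcal M|$ passes through Step 1.

**Proof:** All calls are made in $(x+Y)\cap B(x,r)$, because $\rho\le r/2$. The accurate member of $\mathcal M$ is never deleted. It is therefore enough to show that Step 3 deletes at least half of the remaining members. This is so whenever $|F-\mu|>\kappa\rho/8$ at $u$ or at $u'$.

Suppose that $|u|\ge r/2$. Since $\mu(0)=0$, we have $\mu(u)\le-\kappa r/8$. Since Step 1 did not return, $F(u)-\mu(u)>\kappa r/16\ge\kappa\rho/8$.

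Suppose that $|u|<r/2$. Then $F(u')\le F(u)-\kappa\rho$, whereas the choice of $u$ gives $\mu(u')\ge\mu(u)-\kappa\rho/4$. The values of $F-\mu$ at $u$ and $u'$ thus differ by at least $3\kappa\rho/4$, and one of them has modulus greater than $\kappa\rho/8$. ∎

To use this result we need a small set of models and an initial descent map. Both come from the following fact. Call a first order formula over the reals *short* if it has a prenex form with $O(1)$ quantifier blocks, $s^{O(1)}$ variables and polynomials, and degrees $O(1)$.

**Fact 2.1:** Consider the family of sets defined by a short formula, some of whose free variables are parameters. Its VC dimension is $s^{O(1)}$. If a member of the family is a finite subset of $\mathbb R$, it has at most $2^{s^{O(1)}}$ points.

**Proof:** A formula with $l$ free variables, $\omega$ quantifier blocks of sizes $n_1,\dots,n_\omega$, and $p$ polynomials of degree at most $d$ has a quantifier-free equivalent in which the number and the degrees of the polynomials are at most $(pd)^{2^{O(\omega)}ln_1\cdots n_\omega}$ [R1]. For a short formula this is $2^{s^{O(1)}}$, which proves the second claim.

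A family with $k$ real parameters, defined without quantifiers by $p$ polynomial conditions of degree at most $d$, has VC dimension at most $2k\log_2(8edp)$ [G2]. This proves the first claim. ∎

The relation $t=\phi(z)$ is given by a short formula whose parameters are the $O(s^3)$ coefficients in Definition 2.1.

**Fact 2.2:** Let $\dim Y=d$, $\kappa\le L$, $r\ge2\rho$ and $\beta r^2\le\kappa\rho/8$. There is a set $\mathcal M$, independent of $f\in\mathcal F(s,L,\beta)$ and of $x$, that satisfies the hypothesis of Proposition 2.2 and has
$$\log_2|\mathcal M|\le(s+d)^{O(1)}\log(Lr/\kappa\rho).$$

**Proof:** Identify $Y$ with $\mathbb R^d$. Consider all the functions $u\mapsto\phi(z+Au)-\phi(z)$, with $\phi$ as in Definition 2.1, $z\in\mathbb R^m$ and $\|A\|\le L$. They are $L$-Lipschitz. By Fact 2.1, with $s+d$ in place of $s$, their subgraphs have VC dimension $(s+d)^{O(1)}$.

Put $\eta=\kappa\rho/48$ and take an $(\eta/L)$-net of $B(0,r)$ with at most $(3Lr/\eta)^d$ points. Record how a function compares, at each net point, with each multiple of $\eta$ in $[-Lr,Lr]$. Two functions with the same record differ by at most $3\eta$ on the ball.

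Let $\mathcal M$ contain one function for each record. A family of VC dimension $V$ has at most $(N+1)^V$ traces on $N$ points [S1], which gives the bound on $|\mathcal M|$. By (2.3), some member of $\mathcal M$ is within $3\eta+\beta r^2/2\le\kappa\rho/8$ of $F$. ∎

The initial descent map requires a line search. In [P1], implementable bundle methods rest on semismoothness, and Lipschitz semialgebraic functions are semismooth [B1]. The next result takes the place of that property and supplies a bound on the number of calls.

**Proposition 2.3:** Let $0<\kappa\le L$. There is an integer $J\le s^{O(1)}+\log_2(L/\kappa)$ for which the following holds. Suppose that
$$(2m+5)\beta\rho\le2^{-J}\kappa,\tag{2.4}$$
that $|h|\le1$, and that $f(x+\rho h)>f(x)-\kappa\rho$. Then a deterministic procedure with $s^{O(1)}J$ calls, all on the segment from $x$ to $x+\rho h$, obtains an oracle vector $\xi$ with $\langle\xi,h\rangle>-4\kappa$.

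**Proof:** Put $z=g(x)$, $a=Dg(x)h$, $\ell=2^{-J}\rho$ and $\eta=\kappa\ell/(2m+5)$. Define
$$F(t)=f(x+th)-f(x)+2\kappa t,\qquad \Phi(t,v)=\phi(z+ta+v)-\phi(z)+2\kappa t .$$
By (2.4), $|g(x+th)-z-ta|<\eta$ on $[0,\rho]$, and hence $|F(t)-\Phi(t,0)|\le\eta$. Also $F(0)=0$ and $F(\rho)>\kappa\rho$.

(a) Let $\Omega$ be the interior of the set of $(t,v)$, with $0<t<\rho$ and $|v|<\eta$, at which $\Phi$ is differentiable and $\partial\Phi/\partial t<-\kappa$. Let $E$ be the projection of $\Omega$ on the $t$-axis. For $t\in E$, let $v(t)$ be the lexicographically least $v$ that maximizes the distance from $(t,v)$ to the complement of $\Omega$. Then $(t,v(t))\in\Omega$.

Call $t\in(0,\rho)$ regular if it has a neighborhood that misses $E$, or a neighborhood in $E$ on which each coordinate $v^i$ is differentiable with a derivative of constant sign. Let $Z$ be the set of all other points of $[0,\rho]$. It is finite by the monotonicity theorem for semialgebraic functions [D4].

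The definitions of $\Omega$, $v(\cdot)$ and $Z$ each add a bounded number of quantifier blocks, so they are short formulas. By Fact 2.1, $|Z|\le N$ for some $N=2^{s^{O(1)}}$ that depends only on $s$. We take $J=\lceil\log_2(32NL/\kappa)\rceil$.

(b) Suppose that $[t,t+\ell]\subset[0,\rho]$ meets $E$ and misses $Z$. Then it lies in $E$, and on it
$$\frac{d}{dt}\Phi(t,v(t))\le-\kappa+\sum_i|\dot v^i(t)|.$$
Each $v^i$ is monotone there, and so varies by at most $2\eta$. Since $\Phi$ is 1-Lipschitz in $v$,
$$\Phi(t+\ell,0)-\Phi(t,0)\le-\kappa\ell+(2m+2)\eta=-3\eta.\tag{2.5}$$

(c) Call a level $c\in(0,\kappa\rho)$ *bad* if there is a $t\in[0,\rho-\ell]$ such that
$$\Phi(t,0)\le c+\eta,\qquad\Phi(t+\ell,0)\ge c-\eta,\qquad(t,t+\ell)\cap E\ne\emptyset .$$
By (2.5), the interval $[t,t+\ell]$ then contains a point $t'\in Z$. As $\Phi(\cdot,0)$ is $3L$-Lipschitz, $|c-\Phi(t',0)|\le4L\ell$. The bad levels therefore have measure at most $8NL\ell\le\kappa\rho/4$.

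The remaining levels, divided by $\kappa\rho$, form a subset of $(0,1)$ defined by a short formula. For a family of VC dimension $V$, some set of $O(V)$ points meets every member of measure greater than $1/2$ [H1]. Hence there is a set $\Gamma\subset(0,1)$ of $s^{O(1)}$ points, depending only on $s$, such that $\kappa\rho\Gamma$ always contains a level that is not bad.

(d) For each $c\in\kappa\rho\Gamma$, use $J$ bisections to find $t$ with $F(t)\le c<F(t+\ell)$. Then call the oracle at $y=x+(t+\ell/2)h$.

If $c$ is not bad, $(t,t+\ell)$ misses $E$. The function $\phi$ is $C^1$ on an open set of full measure [D4]. At every point of that set near $g(y)$, the definition of $\Omega$ gives $\langle\nabla\phi,a\rangle\ge-3\kappa$. Consequently $\langle\zeta,a\rangle\ge-3\kappa$ for all $\zeta\in\partial\phi(g(y))$. The oracle vector has the form $\xi=Dg(y)^T\zeta$, and so $\langle\xi,h\rangle\ge-3\kappa-\beta\rho>-4\kappa$. ∎

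**Proposition 2.4:** Let $\kappa_0=\varepsilon/16$, and let $\rho\le\delta$ satisfy (2.4) with $\kappa=\kappa_0$. On any subspace $Y$ of dimension $d$ there is a deterministic $(\rho,\kappa_0)$-descent map that makes $(d+1)s^{O(1)}\log^2(2L/\varepsilon)$ calls.

**Proof:** Start with the oracle vector at $x$. Given oracle vectors $\xi_1,\dots,\xi_k$, return a certificate at $x$ if their convex hull provides one.

If it does not, some unit vector $h^*\in Y$ satisfies $\langle\xi_i,h^*\rangle\le-\varepsilon/2$ for all $i$. Since $|\xi_i|\le L$, the convex set
$$Q=\{h\in Y\mid |h|\le1,\ \langle\xi_i,h\rangle\le-\varepsilon/4\text{ for all }i\}$$
contains the ball in $Y$ with radius $\nu=\varepsilon/8L$ and center $(1-\nu)h^*$.

Let $h$ be the centroid of $Q$. Return $x+\rho h$ if $f(x+\rho h)\le f(x)-\kappa_0\rho$. Otherwise Proposition 2.3 yields $\xi_{k+1}$ with $\langle\xi_{k+1},h\rangle>-\varepsilon/4$. Adding this vector cuts off the centroid, and so multiplies the volume of $Q$ by at most $1-1/e$ [G4]. This can happen only $O(d\log(1/\nu))$ times. ∎

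We can now state the complete algorithm.

**Algorithm Model 2.2.**

*Parameters:* Numbers $r,\kappa>0$ with $\beta r\le\varepsilon/4$; an $(r,\kappa)$-descent map $\mathcal A_Y$ on each subspace $Y$.

*Data:* $x_0\in\mathbb R^n$.

*Step 0:* Set $x=x_0$ and $Y=\{0\}$.

*Step 1:* Apply $\mathcal A_Y$ at $x$. If it returns a point $y$, set $x=y$ and $Y=\{0\}$, and repeat Step 1.

*Step 2:* Let $(y,\xi)$ be the certificate returned. If $|\xi|\le\varepsilon$, output $(y,\xi)$ and stop. Otherwise replace $Y$ by $Y+\mathbb R\xi$ and go to Step 1. $\square$

**Theorem 2.1:** Let $0<\beta\delta\le\varepsilon\le L$. There is a deterministic algorithm which, for every $f\in\mathcal F(s,L,\beta)$, makes at most
$$(1+\beta\Delta/\varepsilon^2)\,S^{O(\log S)}\tag{2.6}$$
calls. It outputs a point $y$ and a convex combination, of norm at most $\varepsilon$, of oracle vectors obtained in $B(y,\delta)$. In particular, if the oracle returns generalized gradients, then $y$ is $(\delta,\varepsilon)$-stationary.

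**Proof:** We first bound the dimension of $Y$ in Algorithm Model 2.2. Let $\Xi$ have as its columns $k$ successive vectors added to $Y$ at one point $x$. Each column has norm greater than $\varepsilon$, and its projection on the span of the earlier columns has norm at most $\varepsilon/2$. Hence $\det\Xi^T\Xi\ge(3\varepsilon^2/4)^k$.

Each column also has norm at most $L$ and lies within $\beta r\le\varepsilon/4$ of the range of $Dg(x)^T$. Thus the $m$ largest eigenvalues of $\Xi^T\Xi$ are at most $kL^2$, and the others sum to at most $k\varepsilon^2/16$. If $k\ge2m$, the inequality of arithmetic and geometric means gives
$$(3\varepsilon^2/4)^k\le(kL^2)^m(\varepsilon^2/8)^{k-m},$$
that is, $6^k\le(8kL^2/\varepsilon^2)^m$. Therefore $\dim Y=O(m\log(2mL/\varepsilon))\le S^{O(1)}$.

We next construct the maps $\mathcal A_Y$. For an integer $D\ge1$ and $0\le j\le D$, let
$$\kappa_j=16^{-j}\kappa_0,\qquad r_j=2^{\,1-2^{D-j}}\,\frac{\kappa_D}{16\beta}.$$
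Choose the least $D$ for which $\rho=r_0$ meets the conditions of Proposition 2.4. Then $2^D\le S^{O(1)}$. For $j<D$,
$$r_{j+1}\ge2r_j,\qquad\beta r_{j+1}^2=\kappa_Dr_j/8\le\kappa_jr_j/8,\qquad\log\frac{Lr_{j+1}}{\kappa_jr_j}\le S^{O(1)}.$$

Proposition 2.4 gives an $(r_0,\kappa_0)$-descent map with $S^{O(1)}$ calls. Proposition 2.2 and Fact 2.2 convert an $(r_j,\kappa_j)$-descent map into an $(r_{j+1},\kappa_{j+1})$-descent map, and multiply the number of calls by $S^{O(1)}$. After $D=O(\log S)$ conversions we have an $(r_D,\kappa_D)$-descent map with $S^{O(\log S)}$ calls, and $\beta r_D\le\varepsilon/4$.

With these maps, Algorithm Model 2.2 changes $x$ at most $\Delta/(\kappa_Dr_D)\le S^{O(1)}\beta\Delta/\varepsilon^2$ times. It applies $S^{O(1)}$ maps at each $x$. This gives (2.6). ∎

**Theorem 2.2:** For $f\in\mathcal F(s,L,0)$, $\delta>0$ and $0<\varepsilon\le L$, the conclusion of Theorem 2.1 holds with
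$$s^{O(1)}\log^3\!\Big(\frac{2L}{\varepsilon}+\frac{\Delta}{\varepsilon\delta}\Big)$$
calls. This applies, in particular, to every $L$-Lipschitz function of size at most $s$ that is bounded below.

**Proof:** When $\beta=0$, the conditions involving $\beta$ in (2.4), Fact 2.2 and Algorithm Model 2.2 hold for all radii. Make a single conversion, from $\rho=\delta$ to $r=2\delta+32\Delta/\kappa_0$. The resulting map cannot lower $f$ by $\kappa_0r/16>\Delta$, so it always returns a certificate. All oracle vectors lie in the range of $Dg^T$, so $\dim Y\le m$. The bound follows from Fact 2.2 and Proposition 2.4. For the last assertion, take $g(x)=Lx$ and $\phi(z)=f(z/L)$. ∎

## 3. Constrained Optimization

We now consider
$$\min\{f^0(x)\mid f^j(x)\le0,\ j\in\underline p\},\tag{3.1}$$
where each $f^j=\phi^j\circ g^j$ belongs to $\mathcal F(s,L,\beta)$. One call returns the value and one generalized gradient $\xi^j(x)$ of each function. Let
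$$\psi(x)\triangleq\max_{j\in\underline p}f^j(x),\qquad I(x)\triangleq\{j\in\underline p\mid f^j(x)\ge\max\{\psi(x),0\}-2L\delta\}.$$
We use a quantitative form of the constraint qualification in [P1].

**Assumption 3.1:** There is a known $\gamma>0$ such that, whenever $\psi(x)>0$, every vector in $\operatorname{co}\bigcup_{j\in I(x)}\partial_\delta f^j(x)$ has norm at least $\gamma$. $\square$

Put $c=3L/\gamma$, $\nu=(1+2c)\sqrt{p+1}$ and $F=f^0+c\max\{0,\psi+L\delta\}$.

**Theorem 3.1:** Suppose that Assumption 3.1 holds, that $0<\nu\beta\delta\le\varepsilon\le L$, and that $F(x_0)-\inf F\le\Delta$. Then a deterministic algorithm finds a feasible point $x$, vectors $\bar\xi^j\in\partial_\delta f^j(x)$ and multipliers $\lambda_j\ge0$ such that
$$\Big|\bar\xi^0+\sum_{j\in I(x)}\lambda_j\bar\xi^j\Big|\le\varepsilon,\qquad\sum_{j\in I(x)}\lambda_j\le c.\tag{3.2}$$
The number of calls is given by (2.6), with $s,L,\beta$ replaced by $O(ps),\nu L,\nu\beta$.

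**Proof:** Stack the maps $g^j$ and append the constant components $v^0=0$ and $v^j=L\delta$, $j\in\underline p$. Then $F$ is a composite function with outer function
$$\phi^0(z^0)+c\max\{v^0,\ \phi^1(z^1)+v^1,\dots,\phi^p(z^p)+v^p\},$$
which is $(1+2c)$-Lipschitz. After rescaling, $F\in\mathcal F(O(ps),\nu L,\nu\beta)$.

At a point $y$, use the vector $\xi^0(y)$ if $\psi(y)\le-L\delta$. Otherwise use $\xi^0(y)+c\,\xi^j(y)$, where $f^j(y)=\psi(y)$. This is an admissible oracle. Indeed, a small increase of the corresponding $v^j$ makes the selected term the only maximal one. The outer function is then locally a sum of functions of separate variables, whose generalized gradient is the product of theirs. The claim follows because the generalized gradient has a closed graph.

Apply Theorem 2.1 and call the output point $x$. Every constraint selected at a point of $B(x,\delta)$ has its index in $I(x)$, so collecting terms gives (3.2). If $\psi(x)>0$, then $\psi>-L\delta$ throughout $B(x,\delta)$, and $\sum\lambda_j=c$. The left side of the first inequality in (3.2) would then be at least $c\gamma-L=2L>\varepsilon$. Hence $x$ is feasible. ∎

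## 4. A Lower Bound

The factor $S^{O(\log S)}$ arose from $O(\log S)$ nested loops, each of polynomial length. We now show that no algorithm can avoid it. An oracle is *local* if its answer at $x$ depends only on the germ of $f$ at $x$. It may, for example, return the whole of $\partial f(x)$.

**Theorem 4.1:** There is a constant $C$ with the following property. For all integers $D\ge1$ and $1\le T\le2^{2^D}$, there are parameters satisfying
$$\beta\delta\le\varepsilon\le L,\qquad2^D\le S\le C^D,\qquad\beta\Delta/\varepsilon^2\le C^DT,$$
and a finite family of functions in $\mathcal F(s,L,\beta)$, all with the same $\phi$ and with $f(0)-\inf f\le\Delta$. Every randomized algorithm that makes at most $T2^{D^2}-2$ calls to a local oracle returns, for some member of the family, a $(\delta,\varepsilon)$-stationary point with probability at most $1/100$.

For large $D$, the number of calls in this theorem is at least $(1+\beta\Delta/\varepsilon^2)S^{c\log S}$, with an absolute constant $c>0$.

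The functions encode a tree of random keys. A key becomes visible only when all the keys below it have been found. The same variables are reused for all the subtrees at one level, and $g$ exchanges their keys as certain clock variables move. Each level is so much smaller than the one above it that these exchanges require little curvature.

Let $P=2^D$ and $k=64P$. For a large absolute constant $A$, put
$$\ell_0=1,\quad\ell_1=P^{-A},\quad\ell_{j+1}=\ell_j^3\ \ (j\ge1),\qquad\varepsilon=\ell_1,\quad\delta=\ell_{D+2}.$$
The letter $K$ denotes bounds of the form $P^{O(1)}$, with an exponent independent of $A$.

The vector $x$ consists of *clocks* $t_0,\dots,t_D\in\mathbb R$, *latches* $z_1,\dots,z_T\in\mathbb R^k$, and *blocks* $y_{ji}\in\mathbb R^k$, for $j\in\underline D$ and $i\in\underline P$. A *word* of level $j\in\{0,\dots,D\}$ is an element $\alpha=(\alpha_0,\dots,\alpha_j)$ of $\underline T\times\underline P^{\,j}$. Words of level $D$ are *leaves*. Each word has an independent, uniformly distributed *key* $w_\alpha\in\{-1,1\}^k$.

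Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-\frac14,\frac14]$ and vanishes outside $[-\frac13,\frac13]$. The keys of positive level enter through
$$h_{ji}(x)=2\ell_j\sum_{\alpha\in\underline T\times\underline P^{\,j-1}}w_{(\alpha,i)}\prod_{l=0}^{j-1}\chi(t_l/\ell_l-\alpha_l).\tag{4.1}$$
Near any point at most one term is nonzero. Put $q_{D+1}=\ell_{D+1}$ and define, for $j=D,\dots,1$,
$$\begin{aligned}
b_{ji}&=\max\{0,\min\{q_{j+1},\ \ell_{j+1}(2-8|t_j/\ell_j-i|)\}\}-\ell_{j+1}/2,\\
c_{ji}&=(\|h_{ji}\|_1-\|y_{ji}-h_{ji}\|_1)/k,\\
p_{ji}&=b_{ji}+2c_{ji}-\|y_{ji}\|_\infty,\qquad a_{ji}=\min\{\max\{p_{ji},0\},\ell_j\},\\
q_j&=\min_{i}a_{ji},\qquad\tau_j=\ell_j+\sum_{i=1}^{P-1}\min_{i'\le i}a_{ji'}.
\end{aligned}\tag{4.2}$$

For level 0, fix smooth nonincreasing functions $\sigma,R,W:[0,\infty)\to[0,\infty)$, each constant near 0, such that:

- $\sigma=1$ on $[0,0.2]$ and $\sigma=0$ on $[0.3,\infty)$;
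- $R'\le-2$ on $[0.1,0.4]$ and $R=0$ on $[0.5,\infty)$;
- $W'\le-4$ on $[0.1,4]$ and $W=0$ on $[5,\infty)$.

For $i\in\underline T$, let $e_i=w_{(i)}/\sqrt k$ and $\rho_i=|z_i-e_i|$, and write $\sigma_i,R_i,W_i$ for the values of these functions at $\rho_i$. Put $\sigma_i=1$ for $i\le0$, $\sigma_i=0$ for $i>T$, and $W_0=0$. Fix also a smooth $\pi\ge0$, supported in $[-\frac1{16},\frac{17}{16}]$, with $\sum_{i\in\mathbb Z}\pi(t-i)=1$. Define
$$H=\sum_{i=1}^T\chi(2t_0-2i)\,(\sigma_{i-1}W_i+\sigma_iW_{i-1}),$$
$$G=\sum_{i=1}^T\big(\sqrt{1+|z_i|^2}-R_i\big)+\Lambda\sum_{i\in\mathbb Z}(1-2\sigma_i)\int_0^{t_0}\pi(t-i)\,dt,$$
where the absolute constant $\Lambda$ is at least $2+\sup|\partial H/\partial t_0|$. Finally,
$$f=G-\frac{q_1}{\ell_1}H+\sum_{j=1}^D\Big[\frac{|t_j-\tau_j|}{P}+\sum_{i=1}^P\big(\|y_{ji}\|_\infty-3a_{ji}\big)\Big].\tag{4.3}$$

The proof of Theorem 4.1 rests on two facts about this function.

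**Fact 4.1:** The functions (4.3) have a common outer function, and their parameters satisfy the bounds in Theorem 4.1.

**Proof:** Take $g=(t_1,\dots,t_D,y,h,G,H)$. Let $\phi$ be given by (4.2) and (4.3), with the argument $H$ truncated to $[0,2W(0)]$. The truncation does not change $f$. This $\phi$ does not involve the keys, and its size is at most $K$. The quantities (4.2) are $K$-Lipschitz, so $\phi$ is $(K/\ell_1)$-Lipschitz.

The entries of $h_{ji}$ have first and second derivatives of order $\ell_j/\ell_{j-1}^2\le\ell_1$ or less. The Hessian of $G$ is block diagonal, apart from cross terms between $t_0$ and at most two latches. Near any point, $H$ has at most one nonzero term. Hence $G$ and $H$ have Hessians of norm $O(1)$ and gradients of norm $O(\sqrt T)$.

After rescaling $\phi$ to be 1-Lipschitz, we may take $\beta=K/\ell_1$ and $L=K\sqrt T/\ell_1$. The second sum in $G$ is at least $-\Lambda(T+2)$, so we may take $\Delta=KT$. Since $\log_2(1/\delta)=3^{D+1}AD$ and $\log_2T\le P$, the bounds follow. ∎

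**Fact 4.2:** If $x$ is $(\delta,\varepsilon)$-stationary for (4.3), then $\sigma_T(x)=1$.

**Proof:** Let $U$ be the open ball of radius $2\delta$ about $x$. The function $f$ has one-sided directional derivatives, and it is $(K/\ell_1)$-Lipschitz in each single clock, latch or block.

Let $v$ be a vector field on $U$ that moves only one clock, latch or block. Suppose that it is either constant, or a constant minus that variable, and that $|v|\ge\ell_{D+1}/24$. Then it is impossible that
$$f'(x';v(x'))\le-|v(x')|/k\qquad\text{for all }x'\in U.\tag{4.4}$$
Indeed, replacing $v(x')$ by $v(x)$ changes the two sides by at most $K\delta/\ell_1$. For large $A$ we would obtain $f'(\cdot;v(x))\le-2\varepsilon|v(x)|$ on $U$. Every element of $\partial_\delta f(x)$ would then have norm at least $2\varepsilon$.

The quantities (4.2) and $t_j-\tau_j$ vary on $U$ by at most $\omega=K\delta$. For large $A$ we have $P\omega\le\ell_{D+1}/100$.

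(a) *Latches.* As a function of $z_i$ alone, $f=\sqrt{1+|z_i|^2}+\Theta(\rho_i)$. Here $\Theta$ is nondecreasing, because $f$ is nonincreasing in $\sigma_i$, $R_i$ and $W_i$. Moreover $\Theta'\ge2$ on $[0.1,0.4]$. The field $v=e_i-z_i$ therefore satisfies (4.4) if $\rho_i(x)\in[0.15,0.35]$. Thus each $\sigma_i$ is identically 0 or 1 on $U$.

Call latch $i$ *open* if the coefficient of $W_i$ in $f$ is at most $-1/2$ on $U$. For an open latch, $\Theta'\ge2$ on $[0.1,4]$. For $\rho_i\ge3$, the derivative of $\sqrt{1+|z_i|^2}$ along $v$ is at most $-(\rho_i^2-\rho_i)/(\rho_i+2)\le-2\rho_i/5$. Hence (4.4) would hold if $\rho_i(x)>0.35$, and so an open latch has $\sigma_i=1$.

(b) *The clock $t_0$.* We have $\partial G/\partial t_0=\Lambda\sum_i(1-2\sigma_i)\pi(t_0-i)$. The vectors $h_{ji}$ vary with $t_0$ only where $H$ vanishes, and they contribute at most $K\ell_1\le1$ to the derivative of $f$. By the choice of $\Lambda$, (4.4) would hold if $\partial G/\partial t_0$ were identically $\Lambda$, or identically $-\Lambda$, on $U$.

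Hence there is an integer $\alpha_0$ with $\sigma_{\alpha_0-1}\ne\sigma_{\alpha_0}$ and $|t_0-\alpha_0|\le1/8$ on $U$. If $\alpha_0=T+1$, we are done. We suppose that $\alpha_0\in\underline T$ and derive a contradiction.

(c) *The other clocks.* Let $j\ge1$. The derivatives with respect to $t_j$ of $b_{ji}$, and of the entries of $h_{j'i}$ for $j'>j$, are $O(\ell_{j+1}/\ell_j)=O(\ell_1^2)$. They contribute at most $K\ell_1$ to the derivative of $f$. If $t_j-\tau_j$ had no zero in $U$, the term $|t_j-\tau_j|/P$ would give (4.4). Hence $|t_j-\tau_j|\le\omega$ on $U$.

(d) *Blocks.* Suppose that $h_{ji}$ is constant on $U$ and equal to $2\ell_j$ times a key. We drop the indices $j,i$. Increasing $a$ lowers the $j$th bracket in (4.3) at a rate of at least 2. Its only other effect is to increase $q_1$ and the $a_{j'i'}$ with $j'<j$, which cannot raise $f$.

Thus, for a displacement $v$ of $y$,
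$$f'=N'-\lambda(2c'-N'),\tag{4.5}$$
where $N'$ and $c'$ are the directional derivatives of $\|y\|_\infty$ and $c$. Here $\lambda\ge0$ always, and $\lambda\ge2$ where $0<p<\ell_j$. Note also that $|c|\le\|y\|_\infty$.

Suppose that $0<p<\ell_j$ throughout $U$, and take $v=h-y$. Then
$$c'=\|v\|_1/k=2\ell_j-c\ge2\ell_j-\|y\|_\infty\ge N'.$$
So (4.5) gives $f'\le-\|v\|_1/k$. Also $|v|\ge\ell_j/6$, because $p$ is 3-Lipschitz in $y$ and is at least $3\ell_j/2$ at $y=h$. This is (4.4). Therefore the block is either *off*, meaning that $a\le\omega$ on $U$, or *on*, meaning that $a\ge\ell_j-\omega$ on $U$.

Suppose next that $b\ge\ell_{j+1}/4$ on $U$ and that the block is off. Then $2c-\|y\|_\infty\le-\ell_{j+1}/8$, and so $\|y\|_\infty\ge\ell_{j+1}/24$. Take $v=-y$. We have $N'=-\|y\|_\infty$, and $c'\ge-c$ because $c$ is concave and vanishes at $y=0$. Hence $2c'-N'>0$ and $f'\le-\|y\|_\infty$, which is again (4.4). Therefore a block with $b\ge\ell_{j+1}/4$ on $U$ is on.

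(e) *Conclusion.* By (b), the hypothesis of (d) holds at level 1. Suppose that it holds at level $j$. Let $\alpha_j$ be the first index of an off block at that level, or $P$ if there is none. Then $|\tau_j-\alpha_j\ell_j|\le P\omega$. By (c), $|t_j/\ell_j-\alpha_j|\le1/8$ on $U$. So the hypothesis of (d) holds at level $j+1$, and hence at all levels.

We now go back up, starting from $q_{D+1}=\ell_{D+1}$. If $q_{j+1}\ge\ell_{j+1}-\omega$ on $U$, then $b_{j\alpha_j}\ge\ell_{j+1}/4$ and block $(j,\alpha_j)$ is on. By the definition of $\alpha_j$, all blocks of level $j$ are then on, so that $q_j\ge\ell_j-\omega$.

We conclude that $q_1/\ell_1\ge1/2$ on $U$. One of $\sigma_{\alpha_0-1}$ and $\sigma_{\alpha_0}$ equals 1 and the other equals 0. By the definition of $H$, the latch with value 0 is open. This contradicts (a). ∎

**Proof of Theorem 4.1:** Treat the output as one more call, and fix the random choices of the algorithm. A call at $x$ *visits* the leaf $\alpha$ in which $\alpha_j$ is the admissible index nearest to $t_j/\ell_j$, ties being broken downward. Near $x$, the vector $h_{ji}$ is a nonnegative multiple of the key of $(\alpha_0,\dots,\alpha_{j-1},i)$. We call this the *current word* of block $(j,i)$.

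A word of positive level is *released* once all the leaves that extend it have been visited, counting the present call. The word $(i)$ is released once all the leaves with first entry at most $i$ have been visited.

Define the *censored function* at a call by two changes in (4.3). Replace each unreleased key of positive level by zero. For each unreleased word $(i)$, replace $\sigma_i$, $R_i$ and $W_i$ by zero. We run the algorithm with each answer computed from the censored function.

Call $x$ *lucky* if either of the following holds:

- $\langle w,y_{ji}\rangle>k\|y_{ji}\|_\infty/2$ for some block whose current word is unreleased and has key $w$;
- $\rho_i\le1/2$ for some unreleased word $(i)$.

The second condition implies that $z_i\ne0$ and $\langle w_{(i)},z_i\rangle\ge\sqrt{3k}\,|z_i|/2$.

In the censored run, each call and the words that it releases are determined by the keys released earlier. The unreleased keys are thus conditionally uniform. By Hoeffding's inequality, a call is lucky with probability at most $(DP+T)e^{-k/8}$. There are fewer than $TP^D$ calls, so the probability that any of them is lucky is at most $2^{5P}e^{-8P}<1/100$.

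We claim that if $x$ is not lucky, then $f$ agrees with the censored function near $x$. Consider a block $(j,i)$ whose current word is unreleased. We show, for $j=D,\dots,1$, that $a_{ji}=0$ near $x$ for both functions.

For the true function, $c_{ji}\le\langle w,y_{ji}\rangle/k$. For the censored function, $c_{ji}\le0$. In both cases $p_{ji}\le b_{ji}$ at $x$. If $i\ne\alpha_j$, then $b_{ji}=-\ell_{j+1}/2$. If $i=\alpha_j$, then $j<D$, because the visited leaf is released. Some block of level $j+1$ then has an unreleased current word, so that $q_{j+1}=0$, and again $b_{ji}=-\ell_{j+1}/2$. Thus $p_{ji}<0$ at $x$, and $a_{ji}=0$ nearby.

The remaining blocks are given near $x$ by the same formulas in both functions. Hence all the $a_{ji}$ agree there.

For an unreleased word $(i)$, the functions $\sigma_i$ and $R_i$ vanish near $x$. Hence the two versions of $G$ agree near $x$. In $H$, only the term with index $\alpha_0$ can be nonzero. If $(\alpha_0)$ is released, this term is the same in both functions. If it is not, then $\sigma_{\alpha_0}=0$ near $x$. In that case either $(\alpha_0-1)$ is an unreleased word, so that $\sigma_{\alpha_0-1}=0$ as well, or some word $(\alpha_0,i)$ is unreleased, so that $q_1=0$. Either way $q_1H=0$ near $x$ for both functions. This proves the claim.

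With probability at least $99/100$, the censored run therefore coincides with the true run and has no lucky call. Fewer than $TP^D=T2^{D^2}$ leaves are visited, so $(T)$ is still unreleased at the output, and $\sigma_T=0$ there. By Fact 4.2, the output is not $(\delta,\varepsilon)$-stationary. Averaging over the random choices of the algorithm, and then fixing the keys, completes the proof. ∎

## 5. Conclusion

For composite functions with a Lipschitz semialgebraic outer function, a black-box algorithm can match the $\varepsilon^{-2}$ evaluation bound of algorithms that use the representation, in the search for $(\delta,\varepsilon)$-stationary points. It can do so deterministically and in any dimension. It must pay a quasi-polynomial factor in the worst case, and need pay no more. The constants in the exponents of Theorems 2.1 and 4.1 have not been matched. The results do not cover general semi-infinite max functions, for which $m$ is infinite, and they give no bound on the arithmetic work between evaluations.
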